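# Graph Neural Networks with Infrequent Global Readouts: Collapse, Hierarchy, and Width Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) combine local message passing with global readouts, which pool features over all nodes. Barceló et al. proved that ReLU-type GNNs with readouts compute every classifier in two-variable logic with counting ($\mathrm{FOC}_2$), using a number of readouts that grows with the formula. They asked whether a few readouts suffice, and obtained a positive answer by allowing layers to be arbitrary functions. We settle the question for ReLU networks built from any set of the sum, mean and max operators that contains sum. If max is available, one final readout suffices for all of $\mathrm{FOC}_2$. Otherwise, for every $k$, an explicit classifier needs exactly $k$ readouts, whatever the depth, width and real weights. We then consider all architectures definable in an o-minimal structure, which covers the usual activations and local attention. Outside $\mathrm{FOC}_2$, their readout hierarchy is strict. Inside $\mathrm{FOC}_2$, evaluating $k$ global quantifiers with $r$ readouts takes pooled width exponential in $k/r$, and our construction attains this up to the base of the exponential and a factor $O(k)$. None of the lower bounds assumes finite precision.

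**Index Terms:** Graph neural networks, global readout, virtual nodes, logical expressiveness, round hierarchies.

## I. Introduction

GNNs are a standard tool for learning from molecules, social networks and other relational data. In each layer, a node updates its feature vector using the features of its neighbors. A fixed number of such layers sees only a bounded neighborhood, so it cannot even decide whether some node of the graph carries a given label. The usual remedy is a *global readout*, or virtual node, which pools features over the whole graph and returns the result to every node [1], [2].

### A. Global Readouts in Message Passing

A readout makes every node wait for every other node. It is therefore natural to count readouts separately from local layers, and to ask whether more local computation can replace them.

Barceló et al. [3] raised this question for $\mathrm{FOC}_2$, the logic that matches the distinguishing power of message passing [4], [5]. They showed that every $\mathrm{FOC}_2$ classifier is computed by a *simple* network, made of sums, affine maps and truncated ReLUs. The number of readouts grows with the formula. They also showed that one final readout suffices, but pointed out that the resulting network is not simple. It encodes entire neighborhoods as numbers and later decodes them with unrestricted functions. To our knowledge, it has remained open whether any fixed number of readouts suffices when the layers are neural networks.

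We show that the answer depends on one design choice: whether a node can take a maximum over its neighbors.

### B. Related Work

Logical descriptions of GNNs are given in [3], [6], [7]. Hauke and Wałęga [8] showed that readouts can express first-order properties outside $\mathrm{FOC}_2$, and Funk and Kojelis [9] obtained this for simple networks. Virtual nodes are compared with global attention in [10], [11]. These works study what readouts can express. We study how many are needed.

Combining several aggregators is common in practice [12]. Rosenbluth, Tönshoff and Grohe [13] proved that sum does not subsume mean or max on graphs of unbounded size. Grohe and Rosenbluth [14] showed limits of summed messages that depend only on the sender. Khalife and Basu [15] used symmetric polynomials to find trees that a given network cannot distinguish. From [13]–[15] we take the idea of viewing features on a parametrized graph family as polynomials. Our additions are an argument that follows leading monomials through successive readouts, and a gadget that neutralizes the mean.

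Under finite precision, communication complexity gives lower bounds for GNNs [16]. Pointer chasing [17] gives round lower bounds for related architectures such as kernel attention [18]. Section IV also uses pointer chasing, but allows exact real arithmetic, where bit counting does not apply. For a single pooling step on continuous inputs, width lower bounds appear in [19].

Finally, eliminating global subformulas by case distinction on their truth values is classical in modal logic [20]. This alone does not handle $\mathrm{FOC}_2$, where a node must compare its own neighbor count with an unbounded global count.

### C. Outline and Summary of Contributions

- We show that this comparison can be made from a radius-two maximum and finitely many guesses (Sec. II). Hence ReLU networks with sum and max compute all of $\mathrm{FOC}_2$ with one final readout (Theorem 1).

- We prove that without max, a formula of quantifier depth $k$ over a single label needs exactly $k$ readouts (Theorem 2). In particular, the one-readout theorem of [3] fails for simple networks, and so does its analogue for any constant number of readouts.

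- For o-minimal architectures, we prove a strict readout hierarchy and an exponential trade-off between readouts and pooled width (Theorem 3).

Sec. V concludes the paper. The longer proofs are in the appendices.

## II. Network Model and Evaluation Method

We first describe the networks (Sec. II-A) and the classifiers (Sec. II-B). We then develop a method that postpones all readouts to the end (Sec. II-C).

### A. Network Model

Graphs are finite, nonempty, simple and undirected. Nodes carry labels from a finite set, and $\mathbf h_v^{(0)}$ is the indicator vector of the labels of $v$. For $\ell=1,\dots,L$, a network computes
$$
\mathbf h_v^{(\ell)}=F_\ell\big(\mathbf h_v^{(\ell-1)},\ \mathbf m_v^{(\ell)},\ \boldsymbol\rho^{(\ell)}\big).
$$

**Aggregation:** Each coordinate of $\mathbf m_v^{(\ell)}$ is the sum, mean or maximum of one coordinate of $\mathbf h^{(\ell-1)}$ over the neighbors of $v$. It is $0$ if $v$ is isolated.

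**Pooling:** Each coordinate of $\boldsymbol\rho^{(\ell)}$ is the sum, mean or maximum of one coordinate of $\mathbf h^{(\ell-1)}$ over all nodes. A layer is a *readout* if $\boldsymbol\rho^{(\ell)}$ has at least one coordinate. The *pooled width* $W$ is the total number of pooled coordinates over all layers.

The last feature is a scalar, and $v$ is accepted if it is positive. A network *computes* a classifier if it is correct at every node of every graph.

In a *ReLU network*, each $F_\ell$ is a multilayer perceptron with ReLU activations and real weights. For $\mathcal O\subseteq\{\text{sum},\text{mean},\text{max}\}$, an *$\mathcal O$-network* is a ReLU network that aggregates and pools with operators from $\mathcal O$.

**Remark 1.** ReLUs express every continuous piecewise-linear activation with finitely many pieces. The simple networks of [3] with (truncated) ReLU are therefore $\{\text{sum}\}$-networks. A virtual node with its own state is also covered, since every node can keep a copy of that state.

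### B. Classification Task Model

An $\mathrm{FOC}_2$ classifier is a first-order formula $\varphi(x)$ that uses two variables, the labels, equality, the edge relation $E$, and counting quantifiers $\exists^{\ge c}$. We use two modalities, for $c\ge1$:

- $\langle E\rangle^{\ge c}\psi$ holds at $v$ if at least $c$ neighbors of $v$ satisfy $\psi$.
- $\langle\bar E\rangle^{\ge c}\psi$ holds at $v$ if at least $c$ nodes not adjacent to $v$ satisfy $\psi$. Here $v$ itself counts as not adjacent.

**Definition 1.** A *program* is a list of instructions. Each is a label, or is obtained from earlier instructions by a Boolean connective or a modality. The last instruction is the output. Instructions $\langle\bar E\rangle^{\ge c}\psi$ are *global*. An *$(s,k,c)$-program* has $s$ instructions, of which at most $k$ are global, and its global thresholds are at most $c$.

Programs define exactly the $\mathrm{FOC}_2$ classifiers [3], [21]. To translate $\exists^{\ge c}y\,\theta(x,y)$, first split into cases according to the subformulas of $\theta$ in which $y$ is not free. Then count separately the witnesses equal to $x$, adjacent to $x$, and neither.

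Sum aggregation is necessary for $\mathrm{FOC}_2$ (cf. [4]). Without it, all nodes in the disjoint union of an unlabeled edge and triangle have equal features, although $\langle E\rangle^{\ge2}\mathrm{true}$ separates them.

### C. Evaluation with a Deferred Readout

*1) Overview and rationale:* Let $S$ be the set defined by $\psi$, and let $d(v)$ be the number of neighbors of $v$ in $S$. A global instruction tests whether $|S|-d(v)\ge c$. If $S$ is small, its size can be guessed. If $S$ is large, the test fails only at nodes adjacent to almost all of $S$. Such nodes are within distance two of each other, so they can find $\max_v d(v)$ locally. Only the small difference between this maximum and $|S|$ remains to be guessed.

**Lemma 1.** *Let $d^*=\max_v d(v)$, and let $\hat d(v)$ be the maximum of $d$ within distance two of $v$. Define*
$$
j=\min\{|S|,2c\},\qquad e=\min\{|S|-d^*,c\}. \tag{1}
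$$
*Then, for every node $v$,*
$$
|S|-d(v)\ge c\iff \max\{j,\ \hat d(v)+e\}-d(v)\ge c. \tag{2}
$$

*Proof.* Let $Y=\max\{j,\hat d(v)+e\}$. Then $Y\le|S|$, and the claim is trivial if $Y=|S|$. Suppose $Y<|S|$, so that $j=2c$. If $d(v)\le c$ or $e=c$, then $Y-d(v)\ge c$ and both sides of (2) hold. Otherwise $d(v)>c>|S|-d^*$. Then $v$ shares a neighbor in $S$ with a maximizer of $d$. This gives $\hat d(v)=d^*$ and $Y=|S|$, a contradiction. ∎

*2) Procedure:* We call $(j,e)$ the *advice* of a global instruction. It takes at most $C=(2c+1)(c+1)$ values, independently of the graph. An *advice vector* lists one value for each global instruction.

> **Algorithm 1: Evaluation with a deferred readout.**
>
> 1. **Local evaluation.** For all advice vectors in parallel, execute the instructions in order. Evaluate each global instruction by the right-hand side of (2).
> 2. **Readout.** For each advice vector and each global instruction, pool $|S|$ by sum and $d^*$ by max, using the set $S$ computed under that advice vector.
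> 3. **Selection.** Each node keeps the truth values of the advice vector that satisfies (1) at every global instruction.

## III. Readout Analysis of ReLU Networks

We analyze Algorithm 1 in Sec. III-A. In Sec. III-B we show that its use of max cannot be avoided.

### A. Collapse with Max Aggregation

**Theorem 1.** *Let $1\le r\le k$. Every $(s,k,c)$-program is computed by a $\{\text{sum},\text{max}\}$-network with integer weights, $O(s)$ layers, at most $r$ readouts, and pooled width*
$$
W\le 2k\,C^{\lceil k/r\rceil}.
$$
*For $r=1$, the readout is the last layer. On an $n$-node graph, all features are integers in $[0,n]$.*

*Proof.* See Appendix A. ∎

Thus standard layers with $O(\log n)$-bit features suffice. If pooling is restricted to sums, exactly one more readout is needed.

**Proposition 1.** *Consider ReLU networks that pool only by sum. With sum and max aggregation, two readouts suffice for every $\mathrm{FOC}_2$ classifier. One readout does not suffice, even with all three aggregators.*

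*Proof.* See Appendix B. ∎

### B. Strict Hierarchy without Max Aggregation

For a single label $P$, define
$$
\varphi_0(x)=P(x),\qquad \varphi_{i+1}(x)=\exists^{=1}y\,\big(\varphi_i(y)\wedge\neg E(x,y)\big).
$$
Formulas of this shape, with other counting ranges, were used as benchmarks in [3].

**Theorem 2.** *For every $k\ge1$, the classifier $\varphi_k$ is computed by a $\{\text{sum}\}$-network with $k$ readouts. It is not computed by any ReLU network with fewer than $k$ readouts that*

*(i) aggregates by sum, and pools by sum, mean and max; or*

*(ii) aggregates and pools by sum and mean.*

*Proof.* See Appendices C and D. ∎

To see the obstacle, suppose that all nodes of $S$ already know $|S|$. A node with $d$ neighbors in $S$ receives $d\cdot|S|$, and a ReLU network cannot divide by $d$. A readout delivers $|S|$ without this factor. However, a readout has bounded width, so it cannot do this for all candidates for $S$ before $S$ has been identified.

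Theorems 1 and 2 give the classification.

**Corollary 1.** *Let $\mathcal O\subseteq\{\text{sum},\text{mean},\text{max}\}$ contain sum. If $\mathcal O$ contains max, then $\mathcal O$-networks compute all of $\mathrm{FOC}_2$ with one final readout. Otherwise, they need exactly $k$ readouts for $\varphi_k$.*

## IV. Readouts and Width in General Architectures

Theorem 1 leaves two questions: whether the collapse extends beyond $\mathrm{FOC}_2$, and whether its exponential width can be avoided. We answer both negatively, for a much larger class of networks.

### A. Tame Networks and Table Lookup

An expansion of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals [22].

**Definition 2.** In a *tame* network, a node's new feature is a function of its own feature, the multiset of its neighbors' features, and the pooled vector. For each layer and each fixed degree, this function is definable in one common o-minimal expansion of the real field. Pooling is by sum, mean or max.

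There is an o-minimal expansion that defines $\exp$, $\log$ and $\operatorname{erf}$ [23]. Tame networks may therefore use ReLU, sigmoid, tanh, GELU, gating, layer normalization, degree normalization and softmax attention over neighbors. Softmax pooling is covered as a quotient of two pooled sums. Some such restriction is needed, because one real number can encode a whole histogram.

Fix $r\ge0$ and $m\ge1$. A *record* is a triple $\tau=(i,a,a')$ of integers with $0\le i\le r$ and $0\le a,a'<m$. It lies in *row* $(i,a)$. A *table* $b$ gives each record a multiplicity $b_\tau\in\mathbb Z_{\ge0}$.

A table is *linked* if there are $a_0=0,a_1,\dots,a_r$ such that, for each $i<r$, row $(i,a_i)$ contains one copy of $(i,a_i,a_{i+1})$ and nothing else. Its *answer* is whether row $(r,a_r)$ is nonempty.

Fix any labeled graph $H_\tau$ for each record. Let $G(b)$ be the disjoint union of $b_\tau$ copies of each $H_\tau$ and one unlabeled isolated node $o$.

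**Proposition 2.** *Suppose a tame network with at most $r$ readouts outputs the answer of $b$ at the node $o$ of $G(b)$, for every linked table $b$. Then $W\ge m-1$.*

*Proof.* See Appendix E. ∎

### B. Hierarchy and Width Trade-off

Consider graphs with labels red and blue. Put $n_0=1$. Let $n_{i+1}$ be the number of blue nodes that are adjacent to some node with exactly $n_i$ red neighbors. The classifier $\Pi_k$ accepts all nodes if $n_k>0$, and none otherwise.

**Theorem 3.**

*(i) For every $k\ge1$, the classifier $\Pi_k$ is computed by a $\{\text{sum}\}$-network with $k$ readouts and $W=k$. No tame network with fewer than $k$ readouts computes it.*

*(ii) For all $1\le r<k$, there is an $(O(k),k,1)$-program such that every tame network computing it with at most $r$ readouts has*
$$
W\ge 2^{\lceil k/r\rceil-1}-1.
$$

*Proof.* See Appendix F. ∎

For $c=1$, Theorem 1 gives $W\le2k\cdot6^{\lceil k/r\rceil}$. So the exponent $k/r$ is the right one, and it is attained by ReLU networks.

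### C. Main Takeaways

The number of readouts that ReLU networks need for all of $\mathrm{FOC}_2$ is as follows.

| Aggregation | Pooling | Readouts |
|---|---|---|
| sum, max (mean optional) | sum, max (mean optional) | 1 |
| sum, max (mean optional) | sum | 2 |
| sum | sum, mean, max | unbounded |
| sum, mean | sum, mean | unbounded |

The second and third rows show that the collapse comes from the maximum over neighbors. Adding a global maximum to a sum network does not produce it. For general tasks, no amount of tame local computation makes up for one missing readout.

## V. Conclusion and Future Work

We determined how many readouts $\mathcal O$-networks need for $\mathrm{FOC}_2$, for every set $\mathcal O$ of standard operators. We also proved a strict hierarchy and an exponential width trade-off for tame networks.

Our results concern exact computation on graphs of all sizes, and the counterexamples are very large. Bounds in terms of graph size would be useful. Theorem 2 also leaves open the combination of sum and mean aggregation with max pooling, as well as sum networks with multiplicative gates. Theorem 3 applies to both, but does not decide whether their hierarchy collapses within $\mathrm{FOC}_2$.

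## Preliminaries for the Proofs

**Ordered polynomials.** Let $\mathbb A$ be a ring of real polynomials in finitely many ranked variables, some of which may have negative exponents. Order the monomials lexicographically, highest rank first. Write $\operatorname{lm}(f)$ for the leading monomial of $f\ne0$, and give $f$ the sign of its leading coefficient. Then $\mathbb A$ is an ordered ring, and $\operatorname{lm}(ff')=\operatorname{lm}(f)\operatorname{lm}(f')$.

The signs of finitely many elements are preserved if we substitute sufficiently large integers for the variables, in increasing order of rank. We always choose each integer to be a multiple of the product of the earlier ones.

**Symbolic runs.** Suppose a graph is divided into *blocks*, such that nodes of one block have the same labels and the same number of neighbors in every block. Then features are constant on blocks. Suppose also that these numbers and the block sizes are elements of $\mathbb A$, and that the denominators of all means are invertible in $\mathbb A$. Then a ReLU network can be run in $\mathbb A$. A run makes finitely many sign tests, so a substitution as above turns it into the run on an actual graph. A *value* is a feature coordinate, or an input or output of a neuron.

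**Leading variables.** For a finite-dimensional real subspace $\mathcal V\subseteq\mathbb A$, let $\operatorname{Var}(\mathcal V)$ be the set of variables that occur in $\operatorname{lm}(f)$ for some nonzero $f\in\mathcal V$. Elements with distinct leading monomials are linearly independent. Hence, if every monomial occurring in $\mathcal V$ involves at most $D$ variables,
$$
|\operatorname{Var}(\mathcal V)|\le D\dim\mathcal V. \tag{3}
$$

**Multisets with equal moments.** For $M\ge2$ and $0\le j\le M+1$, take $\binom{M+1}{j}$ copies of $1+j$. Put them in $\Gamma_{\rm on}$ if $j$ is even, and in $\Gamma_{\rm off}$ if $j$ is odd. Add $0$ and $M+3$ to both multisets. Finite differences of order $M+1$ annihilate polynomials of degree at most $M$. So every such polynomial $f$ with coefficients in $\mathbb A$ satisfies
$$
\sum_{g\in\Gamma_{\rm on}}f(g)=\sum_{g\in\Gamma_{\rm off}}f(g). \tag{4}
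$$
The two multisets have the same minimum and maximum. The number $1$ occurs once in $\Gamma_{\rm on}$ and does not occur in $\Gamma_{\rm off}$.

## Appendix A: Proof of Theorem 1

**Correctness.** The set $S$ used by the $i$th global instruction depends only on the first $i-1$ entries of the advice vector. Condition (1) therefore determines the entries one after another, and exactly one advice vector passes step 3. By Lemma 1 and induction over the instructions, all truth values computed under it are correct.

**Implementation.** For an integer $t$, we have $\mathbb 1[t\ge1]=\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1)$. Thus perceptrons with integer weights compute Boolean operations, integer comparisons, and minima and maxima of integers.

A local modality takes one sum aggregation. A global instruction takes one sum aggregation for $d$ and two max aggregations for $\hat d$, where each node also includes its own value in the maximum. Steps 2 and 3 form one readout layer, which pools two scalars per global instruction and advice vector. The stored features are bits and neighbor counts. This proves the case $r=1$.

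For general $r$, cut the program into at most $r$ consecutive parts, each with at most $\lceil k/r\rceil$ global instructions. Apply Algorithm 1 to each part, treating the results of earlier parts as labels. Each global instruction then contributes at most $2C^{\lceil k/r\rceil}$ pooled scalars. ∎

## Appendix B: Proof of Proposition 1

**Two readouts suffice.** In step 2 of Algorithm 1, first pool only the numbers $|S|$. Each node then computes the bits $\mathbb 1[|S|-d(v)\le t]$ for $0\le t<c$, and a second readout sums them. The number of these sums that vanish is $\min\{|S|-d^*,c\}$. So step 3 can check (1).

**One does not.** Consider the classifier that accepts all nodes if some node is adjacent to every $P$-node, and none otherwise. It is in $\mathrm{FOC}_2$. For $t\in\{1,2\}$, take an unlabeled isolated node $o$ and $t$ copies of $K_{X,X}$, each with one side labeled $P$. The classifier accepts exactly when $t=1$.

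Run the network symbolically. All neighbors of a node have the same feature, so mean and max return that feature. Before the readout, all features therefore lie in $\mathbb R[X]$ and do not depend on $t$. Each pooled scalar has the form
$$
a+tXf(X),
$$
with $a\in\mathbb R$ and $f\in\mathbb R[X]$ independent of $t$. Its sign is that of $f$ if $f\neq0$, and that of $a$ otherwise. Hence affine maps and ReLUs preserve this form. All values at $o$ have it, so the decision at $o$ does not depend on $t$. ∎

## Appendix C: Proof of Theorem 2(i)

For the upper bound, let $t$ be the pooled sum of the indicator of $\varphi_i$, minus its sum over the neighbors. The indicator of $\varphi_{i+1}$ is $\operatorname{ReLU}(t)-2\operatorname{ReLU}(t-1)+\operatorname{ReLU}(t-2)$. This uses one readout per level.

For the lower bound, fix a network with $L$ layers and fewer than $k$ readouts. Part I constructs the graphs, Part II shows how to extend them by one level without detection, and Part III concludes.

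**(Part I) The graphs.** Let $K$ be $1+W$ plus the total number of feature coordinates in layers $0,\dots,L$. Set $D=(k+2)L$, $m=DK+1$ and $M=2$.

A *type* is a word of length at most $k$ over $\{1,\dots,m\}$. We write $\preceq$ for the prefix order, and call the one-letter extensions of a type its *children*. Introduce a variable $X_w$ for each type, and a variable $Z$ of highest rank. Only $Z$ may have negative exponents. Put
$$
N_w=\prod_{w'\preceq w}X_{w'}.
$$

For each type $u$, we build a graph $G_u$ from a tree of blocks. A block of type $w$ is an independent set of $N_w$ nodes. The root block has the empty type, and exactly its nodes are labeled $P$.

Let $B$ be a block of type $w$, and let $v$ be a child of $w$. We choose $\Gamma\in\{\Gamma_{\rm on},\Gamma_{\rm off}\}$ and attach to $B$ one block of type $v$ for each $g\in\Gamma$, counted with multiplicity. We call $g$ its *gap*. Identify $B$ with $\mathbb Z_{N_w}$ and the new block with $\mathbb Z_{N_w}\times\{1,\dots,X_v\}$. Join $b\in B$ to $(a,j)$ unless $b-a\in\{1,\dots,g\}$. Then:

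- each new node has $N_w-g$ neighbors in $B$;
- each node of $B$ has $X_v(N_w-g)$ neighbors in the new block.

The choice of $\Gamma$ is as follows. The root is *marked*. If $B$ is marked and $v\preceq u$, we use $\Gamma_{\rm on}$ and mark the new block of gap $1$. In all other cases we use $\Gamma_{\rm off}$. Finally, a block of isolated nodes brings the number of nodes to $Z$.

For $i\le|u|$, the formula $\varphi_i$ defines the marked block at depth $i$ of $G_u$. This is clear for $i=0$. Suppose it holds for a marked block $B$ of type $w$, with $|w|<|u|$. The number of nodes of $B$ not adjacent to a given node is:

- $g$, for a node in a child block of gap $g$;
- $X_w$, for a node in the parent block;
- $N_w$, for any other node.

This number equals $1$ exactly on the marked child of $B$.

We run the network symbolically on these graphs. A layer multiplies earlier values by a neighbor count, a block size, or a block size divided by $Z$. Monomials of these factors involve at most $k+2$ variables. Thus every monomial of a value involves at most $D$ variables.

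**(Part II) Extending the marked path.** Let $\mathcal R_i(u)$ be the real span of $1$ and the scalars pooled in the first $i$ readouts on $G_u$. If there are fewer than $i$ readouts, we use all of them.

**Lemma 2.** *Let $|u|=i<k$, and suppose $X_u\notin\operatorname{Var}(\mathcal R_i(u))$. Let $B$ be the marked block of type $u$. Let $\ell^*$ be the last layer before readout $i+1$, or $\ell^*=L$ if that readout does not exist. Then $u$ has a child $v$ such that:*

*(a) $X_v\notin\operatorname{Var}(\mathcal R_{i+1}(v))$;*

*(b) in $G_v$, each feature coordinate of layer $\ell^*$ has the same sign on all type-$v$ child blocks of $B$.*

*Proof.* Let $\mathcal V$ be the span of $1$, all pooled scalars, and all feature coordinates of $B$, in the run on $G_u$. Then $\dim\mathcal V\le K$. For a child $v$ of $u$, call the variables indexed by types $w\succeq v$ the *private variables* of $v$. These sets are disjoint for different children. By (3) and $m>DK$, some child $v$ has no private variable in $\operatorname{Var}(\mathcal V)$. Fix it.

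*Test runs.* A *branch* is a type-$v$ child block of $B$ together with everything below it. The graphs $G_u$ and $G_v$ differ only in the gaps with which the branches are attached.

For $0\le g\le M+3$, the *test run* with gap $g$ evaluates layers $1,\dots,\ell^*$ on one branch attached with gap $g$. It takes the features of $B$ and the pooled scalars from the run on $G_u$.

Put $d=N_u-g$. Let $\mathcal S$ be the polynomial ring generated by $N_v$ and the $X_w$ with $w\succ v$. We claim that each value of the test run has a sign independent of $g$, and has the form
$$
\alpha+d\beta,\qquad \alpha=\sum_\mu\mu R_\mu,\qquad\beta=\sum_\mu\mu V_\mu. \tag{5}
$$
Here $\mu$ ranges over distinct monomials in the generators of $\mathcal S$. The coefficients $R_\mu\in\mathcal R_i(u)$ and $V_\mu\in\mathcal V$ do not depend on $g$.

*The form determines the sign.* For distinct $\mu$, the monomials $\operatorname{lm}(\mu)$ have distinct exponents on the private variables. The leading monomials of the nonzero $R_\mu$ and $V_\mu$ contain no private variable. Hence the summands of $\alpha$ have distinct leading monomials, and so do those of $\beta$. In particular, the leading terms of $\alpha$ and $d\beta$ do not depend on $g$.

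If $\alpha=0$ or $\beta=0$, we are done. Otherwise, for some $\mu,\mu'$,
$$
\operatorname{lm}(\alpha)=\operatorname{lm}(\mu)\operatorname{lm}(R_\mu),\qquad
\operatorname{lm}(d\beta)=N_u\operatorname{lm}(\mu')\operatorname{lm}(V_{\mu'}).
$$
Suppose these are equal. Comparing private exponents gives $\mu=\mu'$, and hence $\operatorname{lm}(R_\mu)=N_u\operatorname{lm}(V_\mu)$. Exponents of $X_u$ are never negative, so $X_u$ occurs in $\operatorname{lm}(R_\mu)$. This contradicts the hypothesis. The two leading terms therefore cannot cancel, and the sign of (5) is independent of $g$.

*The form is preserved.* Constants, and scalars pooled up to layer $\ell^*$, lie in $\mathcal R_i(u)$. Neighbor counts within the branch lie in $\mathcal S$. The contribution of $B$ to a neighbor sum is $d$ times an element of $\mathcal V$. So neighbor sums and affine maps preserve (5). A ReLU acts as the identity for all $g$ or as zero for all $g$, so it preserves (5) too. The claim follows by induction over the computation.

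*Comparing $G_u$ and $G_v$.* We show by induction on $\ell\le\ell^*$ that the layer-$\ell$ features agree outside the branches, and are given by the test runs inside them. This holds for $\ell=0$. Assume it for $\ell$. By (5), the branch features are affine in $g$. Consequently:

- A branch contributes a quadratic polynomial in $g$ to each neighbor sum of $B$. By (4), the totals agree.
- A branch contributes an affine function of $g$ to each pooled sum or mean. By (4), the totals agree.
- An affine function attains its maximum over either multiset at $0$ or $M+3$. So the pooled maxima agree.

This completes the induction. It also shows that the scalars pooled from layer $\ell^*$ agree. Hence $\mathcal R_{i+1}(v)=\mathcal R_{i+1}(u)\subseteq\mathcal V$, which gives (a). Statement (b) is the sign claim for the test runs. ∎

**(Part III) Conclusion.** The empty type satisfies the hypothesis of Lemma 2, because $\mathcal R_0=\mathbb R$. By (a), we can apply the lemma for $i=0,\dots,k-1$ in turn. In the last application $\ell^*=L$, since there is no $k$th readout. By (b), the network makes the same decision on the final child blocks of gaps $0$ and $1$. But $\varphi_k$ holds on the second and fails on the first. Substituting integers gives a graph on which the network errs. ∎

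## Appendix D: Proof of Theorem 2(ii)

A mean divides by the degree, which depends on the gap. We attach long tails that make all degrees independent of the gap, and show that the form (5) survives after rescaling.

**(Part I) The tails.** Take $M=L+1$ and $T=2L$. For each type $w$ and $0\le j<T$, add invertible variables $Q_{w,j}$ and $\Delta_{w,j}$. Rank the $Q$'s lowest, then the $X$'s, then the $\Delta$'s, and then $Z$.

Let $J_0$ be a block of type $w$ from Appendix C, and abbreviate $Q_j=Q_{w,j}$ and $\Delta_j=\Delta_{w,j}$. Suppose its nodes have $d$ neighbors in the parent block ($d=0$ for the root) and $a$ neighbors in child blocks. By (4), $a$ does not depend on the choices between $\Gamma_{\rm on}$ and $\Gamma_{\rm off}$. Put
$$
p_0=\Delta_0-a-d,\qquad p_j=\Delta_j-Q_{j-1}\quad(1\le j<T).
$$
For $j=0,\dots,T-1$, split $J_j$ into groups of $Q_j$ nodes, and join each group completely to $p_j$ new unlabeled nodes. The new nodes form the block $J_{j+1}$, of size $|J_j|p_j/Q_j$. The splitting is possible after substitution, because $Q_0\cdots Q_{T-1}$ then divides $N_w$. As before, isolated nodes bring the total to $Z$.

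Nodes of $J_j$ have degree $\Delta_j$ for $j<T$, and nodes of $J_T$ have degree $Q_{T-1}$. So all means can be computed in $\mathbb A$, and the $X$'s still have nonnegative exponents. A tail node has at least $N_w-Q_0>1$ non-neighbors in $J_0$. Hence the formulas $\varphi_i$ still define the marked blocks.

The number of variables in any monomial of a block size or neighbor count is bounded in terms of $k$ and $L$ alone. The same then holds for all values. Let $D$ be such a bound, and again set $m=DK+1$.

**(Part II) Signs in the test runs.** We prove Lemma 2 for these graphs. Choose $v$ as before. Its private variables now include $Q_{w,j}$ and $\Delta_{w,j}$ for $w\succeq v$, and branches include their tails.

Let $J_0$ be the top block of a branch and $J_1,\dots,J_T$ its tail, so that $d=N_u-g$. Define
$$
\kappa_j=p_jQ_j,\qquad \pi_0=1,\qquad\pi_j=p_0\cdots p_{j-1}.
$$
The generators of $\mathcal S$ are now $N_v$, all variables of types $w\succ v$, and $\Delta_j,\kappa_j$ for $0\le j<T$. We allow inverses of those generators that are $Q$- or $\Delta$-variables. The variables $Q_j=Q_{v,j}$ are not generators.

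Only the generator $\kappa_0$ depends on $g$. For every $j$ and $g$, the leading term of $\kappa_j$ is $\Delta_jQ_j$. Thus each formal monomial $\mu$ in the generators has a leading term independent of $g$. Moreover, the private exponents of $\operatorname{lm}(\mu)$ still determine $\mu$. These are the only properties of $\mathcal S$ used in the sign argument of Appendix C. Hence every expression (5) again has a sign independent of $g$.

We next note the recurrence
$$
\pi_1=\Delta_0-a-d,\qquad \pi_{j+1}=\Delta_j\pi_j-\kappa_{j-1}\pi_{j-1}\quad(1\le j<T).
$$
Since $a\in\mathcal S$, it shows that
$$
\pi_j=A_j+dA'_j \tag{6}
$$
for fixed formal expressions $A_j,A'_j$ in the generators.

Rescale each value $h_j$ at $J_j$ to $\tilde h_j=\pi_jh_j$, and leave the values elsewhere in the branch unscaled. Since $\pi_j>0$, rescaling preserves signs and commutes with ReLU. We claim that the rescaled values have the form (5), except possibly at $J_j$ in layers $\ell$ with $j+\ell>T$. The operations are as follows.

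- A bias or pooled scalar $R\in\mathcal R_i(u)$ enters at $J_j$ as $\pi_jR$. This has the form (5), by (6) and $\mathcal R_i(u)\subseteq\mathcal V$.
- For $1\le j<T$, the rescaled neighbor sum at $J_j$ is
$$
\pi_j\big(p_jh_{j+1}+Q_{j-1}h_{j-1}\big)=\tilde h_{j+1}+\kappa_{j-1}\tilde h_{j-1}.
$$
- At $J_0$, the neighbor sum consists of $\tilde h_1$, $d$ times a feature of $B$, and an $\mathcal S$-combination of features of child blocks.
- For $j<T$, the mean at $J_j$ is the neighbor sum times $\Delta_j^{-1}\in\mathcal S$.
- Elsewhere in the branch, all neighbor counts and inverse degrees lie in $\mathcal S$.

Non-exceptional values depend only on non-exceptional values, and never use an aggregation at $J_T$. So the claim follows by induction, as before.

An exceptional value has $j>T-\ell\ge\ell$. It is therefore determined by the pooled scalars and the neighbor counts of $J_1,\dots,J_T$, none of which depends on $g$. Thus every ReLU in the test run acts in the same way for all $g$.

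**(Part III) Conclusion.** With the ReLU pattern fixed, each layer multiplies earlier features by factors that are at most affine in $g$. So each unscaled feature is a polynomial in $g$ of degree at most $L$. Block sizes within a branch are affine in $g$, and so is the number of neighbors that a node of $B$ has in the branch. The degree and the tail of $B$ are the same in $G_u$ and $G_v$.

A branch therefore contributes a polynomial of degree at most $L+1=M$ to every sum or mean taken at $B$ or over the whole graph. By (4), these totals agree in $G_u$ and $G_v$, as does the number of isolated nodes. The comparison in Lemma 2 and Part III of Appendix C now apply unchanged. ∎

## Appendix E: Proof of Proposition 2

We use the following consequence of cell decomposition.

**Lemma 3.** *Let $\mathcal E$ be a finite family of subsets of $\mathbb R^J$ definable in an o-minimal expansion of the real field, and let $\Lambda\ge1$. Put $z_{J+1}=1$. There are integers $z_j\ge\Lambda z_{j+1}$, for $1\le j\le J$, such that each member of $\mathcal E$ either contains or is disjoint from $\prod_{j=1}^J[z_j,3z_j]$.*

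*Proof.* By [22, Ch. 3], $\mathbb R^J$ has a cylindrical cell decomposition in which each member of $\mathcal E$ is a union of cells. Take it with respect to the coordinate order $y_J,\dots,y_1$. One of its cells has the form
$$
\{y:\ y_j>f_j(y_{j+1},\dots,y_J)\text{ for all }j\},
$$
where each $f_j$ is $-\infty$ or is continuous on the cell defined by the preceding conditions. Choose $z_J,\dots,z_1$ in turn, using that $f_j$ is bounded above on the compact box already chosen. ∎

Suppose that $J=W+1<m$. Replace each pooled mean by the corresponding sum, and also pool the number of nodes in the first readout. This gives at most $J$ *measurements*, each a sum or a maximum, which determine all pooled scalars. If there are fewer than $r$ readouts, the remaining rounds below are empty.

**(Part I) Real multiplicities.** The features in $H_\tau$ and at $o$ depend on the table only through earlier measurements. Given those, a measurement has one of the forms
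$$
\phi_o+\sum_\tau\phi_\tau b_\tau,\qquad \max\Big\{\phi_o,\ \max_{\tau:\,b_\tau>0}\phi_\tau\Big\}.
$$
These formulas define a run for all real $b\ge0$. There are finitely many records, so the set of $b$ for which $o$ is accepted is definable.

A *pattern* consists of a list $\tau_1,\dots,\tau_q$ of at most $J$ distinct records, and multiplicities in $\{0,1\}$ for all other records. It defines the set of $y\in\mathbb R_{>0}^J$ for which $o$ is accepted when $b_{\tau_j}=y_j$ for $j\le q$. Apply Lemma 3 to these finitely many sets, with $\Lambda$ equal to three times the number of records.

**(Part II) The adversary.** Each record is *free*, *pending*, *fixed* to $0$ or $1$, or a *pivot*. Initially all are free. The $j$th pivot $\tau_j$ comes with an equation
$$
b_{\tau_j}=2z_j-\sum_\tau c_{j,\tau}b_\tau,\qquad |c_{j,\tau}|\le1, \tag{7}
$$
where the sum is over the records that remain free when $\tau_j$ is chosen. Call a real vector $b\ge0$ *admissible* if it has the fixed values, satisfies (7), and is positive at every pivot.

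Every assignment of $0$ or $1$ to the free and pending records extends to an admissible vector. Indeed, solve (7) from the last pivot to the first. By induction, each $b_\tau$ on the right-hand side lies in $[0,3z_{j+1}]$. The sum therefore has absolute value at most $\Lambda z_{j+1}\le z_j$, and
$$
b_{\tau_j}\in[z_j,3z_j]. \tag{8}
$$

After round $i$ we maintain three properties:

1. All admissible vectors give the same measurements in the first $i$ readouts.
2. Rows $(0,a_0),\dots,(i-1,a_{i-1})$ are fixed as in a linked table.
3. Row $(i,a_i)$ is entirely free.

They hold for $i=0$ with $a_0=0$. To play round $i+1$, first declare row $(i,a_i)$ pending. By property 1, the coefficients $\phi$ of all measurements in this round are determined. We process these measurements one at a time.

- **Sum.** Substitute the fixed values and the equations (7). The measurement becomes an affine function of the free and pending multiplicities, with coefficients $\psi_\tau$. If $\psi_\tau=0$ for all free $\tau$, do nothing. Otherwise, make a free record with largest $|\psi_\tau|$ the next pivot $\tau_j$, and impose (7) with $c_{j,\tau}=\psi_\tau/\psi_{\tau_j}$.
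- **Maximum.** Fix a free record with largest $\phi_\tau$ to $1$.

In both cases, on admissible vectors the measurement now depends only on the pending multiplicities.

Each measurement removes at most one free record. Since $J<m$, some row $(i+1,a_{i+1})$ is still entirely free at the end of the round. Fix the pending record $(i,a_i,a_{i+1})$ to $1$, and the other pending records to $0$. This restores the three properties.

**(Part III) Returning to graphs.** After round $r$, form two admissible vectors. In the first, set all free records to $0$. In the second, set one record of row $(r,a_r)$ to $1$ and all other free records to $0$. They give the same measurements, and hence the same decision at $o$.

In each vector, replace $b_{\tau_j}$ by the integer $z_j$ for every pivot. By (8) and Lemma 3, neither decision changes. No pivot lies in any row $(i,a_i)$. The results are therefore two linked tables with different answers and the same decision, a contradiction. ∎

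## Appendix F: Proof of Theorem 3

**(i)** A sum layer computes each node's number of red neighbors. Given $n_i$, each node compares this number with $n_i$. A further sum layer identifies the blue nodes adjacent to a match, and pooling their indicator gives $n_{i+1}$. So $k$ readouts of one scalar each suffice.

Now consider a tame network with at most $r=k-1$ readouts, and put $m=W+2$. For $\tau=(i,a,a')$, let $H_\tau$ be a star with an unlabeled center, $1+im+a$ red leaves, and $1+(i+1)m+a'$ blue leaves. Only centers have red neighbors, and their number determines the row. For a linked table, induction gives $n_i=1+im+a_i$ for $i\le r$. Hence $n_k>0$ exactly when row $(r,a_r)$ is nonempty. By Proposition 2, the network does not compute $\Pi_k$.

**(ii)** Put $q=\lceil k/r\rceil-1$ and $m=2^q$. For $\tau=(i,a,a')$, let $H_\tau$ be a single node. It carries a label $S_i$, and encodes $a$ and $a'$ in binary by labels $A_1,\dots,A_q$ and $B_1,\dots,B_q$. Define
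$$
\psi_0=S_0\wedge\bigwedge_{j=1}^q\neg A_j,\qquad
\psi_{i+1}=S_{i+1}\wedge\bigwedge_{j=1}^q\Big(A_j\leftrightarrow\langle\bar E\rangle^{\ge1}(\psi_i\wedge B_j)\Big),
$$
and output $\langle\bar E\rangle^{\ge1}\psi_r$. This program has $rq+1\le k$ global instructions and $O(k)$ instructions in total.

The graph $G(b)$ has no edges, so $\langle\bar E\rangle^{\ge1}$ quantifies over all nodes. For a linked table, induction shows that $\psi_i$ holds exactly at the nodes of row $(i,a_i)$. The program therefore outputs the answer, and Proposition 2 gives $W\ge2^q-1$. ∎
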